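# When Nonlinear Set-Membership Filters Forget Their Initial Conditions Exponentially Fast: A Splitting Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-membership filter (SMF) returns all states compatible with the measurements, the noise bounds and a chosen initial set. This paper gives conditions under which the exact SMF of a nonlinear plant forgets that set exponentially fast. We assume additive i.i.d. noises whose densities fill full-dimensional convex bounds, and a compact invariant region in which all reachable sets have the same limit. The noises need not be small, and the dynamics need not contract.

The central object is a *splitting pair*: two measurement records such that an uninformed filter reading the first ends strictly inside a perfectly initialized filter reading the second. One such pair implies exponential stability. For a local diffeomorphism with ellipsoidal process noise, a pair exists for almost every linear sensor, for every nonzero linear sensor that makes the plant detectable, and for an open dense set of smooth sensors. If this plant is analytic and the sensor is linear and nonzero, the criterion is also necessary. With box-shaped noise, stability can fail for an open set of smooth sensors. Finally, for Lipschitz systems with a splitting pair, outer-approximation errors do not accumulate in the mean.

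## 1 Introduction

The exact Set-Membership Filter (SMF) is the optimal estimator when only bounds on the noises are used [2,3]. It must be started from a set chosen by the designer. Its long-run output is determined by the data only if the effect of this choice disappears. This is the question of stability with respect to (w.r.t.) the initial condition.

For Bayes filters, stability is known well beyond linear models. It holds for ergodic signals with nondegenerate observations [4], and it is exponential under mixing conditions [5]. These results do not transfer to SMFs. Bounded noise makes the likelihood vanish, and such degeneracy can destroy stability [6]. Moreover, an SMF tracks the support of the posterior, and nearly equal distributions can have very different supports.

For SMFs, Cong, Wang and Zhou [1] studied when the estimation gap of a linear plant stays bounded. They observed exponential convergence numerically and noted that a proof would require a probability model. Boundedness has since been studied for distributed linear filters [7], and random noise has been used to obtain rates in set-membership identification [8,9]. The nonlinear literature concentrates on computing enclosures [10–12]. We know of no published theorem that makes the exact SMF forget for a general class of nonlinear plants.

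Two difficulties are specific to this setting.

- **No contraction.** Prediction can expand the distance between two estimates. Update is not even continuous, because a non-convex estimate can lose a whole component at once.
- **Wrapping.** Every implementation enlarges the estimate at each step. Lipschitz bounds on the resulting error grow exponentially with time.

We avoid estimating distances step by step and use the fact that the filter preserves inclusion. All results assume i.i.d. noises that fill full-dimensional convex bounds, and a compact invariant region with a common limit of reachable sets (Assumptions 1 and 2). The contributions are as follows.

- A single finite inclusion, called a splitting pair, implies exponential stability for continuous plants and sensors (Theorem 1).
- For local diffeomorphisms with smooth, strictly convex process-noise bounds, such a pair exists for almost every linear sensor, every nonzero detectable linear sensor, and generic smooth sensors. The statements on linear sensors extend to boxes if the Jacobian has a positive definite symmetric part and the sensor matrix has no zero column (Theorem 2).
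- For these linear sensors, and plants that are analytic or satisfy that Jacobian condition, the criterion is exact. Either the gap decays exponentially, or it stays above a fixed constant (Theorem 3).
- For Lipschitz systems with a splitting pair, an implementation with one-step error $\delta$ has mean error $O(\rho^k+\delta^\alpha)$ at every time $k$, for some $\rho<1$ and $\alpha>0$ (Theorem 4).

Unlike [1], we do not treat unbounded trajectories or lower-dimensional process noise.

Splitting of order-preserving Markov processes is due to Dubins and Freedman [13]. It was extended in [14,15], and [16] links order preservation to synchronization. We borrow that contraction argument. The new steps are its application to the filter, the construction of splitting pairs from extreme measurements, and the converse.

Section 2 states the model and three problems. Section 3 introduces splitting pairs. Sections 4 and 5 solve the problems, Section 6 gives examples, and Section 7 concludes.

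**Notation.** The symbol $\oplus$ denotes the Minkowski sum, $d_{\mathrm H}$ the Hausdorff distance, and $Df$ the Jacobian of $f$. A convex body is a compact convex set with nonempty interior. The letter $K$ denotes constants that depend only on the model.

## 2 System Model and Problem Description

### 2.1 The Nonlinear SMF

Consider
$$
x_{k+1}=f(x_k)+w_k,\qquad y_k=h(x_k)+v_k, \tag{1}
$$
where $f:\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R^m$ are continuous. The noises lie in convex bodies $W$ and $V$. After shifting $f$ and $h$, both bodies contain $0$ in their interiors.

**Assumption 1 (Noises fill their bounds).** The sequences $(w_k)$ and $(v_k)$ are i.i.d. and mutually independent. Their densities are bounded, and are bounded away from zero on compact subsets of $\operatorname{int}W$ and $\operatorname{int}V$.

Uniform and truncated Gaussian noises qualify. The filter does not use the densities. We write $\mathbb P_x$ and $\mathbb E_x$ when $x_0=x$.

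Let $\Gamma(S)=f(S)\oplus W$, and abbreviate $\Gamma(\{x\})$ to $\Gamma(x)$.

**Assumption 2 (Common limit of reachable sets).** The initial state lies in a compact set $X$ with $\Gamma(X)\subseteq X$, and $d_{\mathrm H}(\Gamma^k(x),\Gamma^k(X))\to0$ for every $x\in X$.

The common limit is $M=\bigcap_k\Gamma^k(X)$, and compactness gives $\Gamma(M)=M$. Assumption 2 plays the role of ergodicity of the signal. It imposes no rate, and it allows expanding dynamics, as case (ii) below shows.

**Proposition 1.** A compact set $X$ with $\Gamma(X)\subseteq X$ satisfies Assumption 2 if

(i) $f$ is a contraction on $X$ in some norm; or

(ii) $X$ is connected and minimal, meaning that it has no nonempty compact proper subset $S$ with $\Gamma(S)\subseteq S$.

*Proof:* See Appendix A. □

Assumptions 1 and 2 are in force from now on.

A *word* is a finite sequence $a=(a_1,\dots,a_\ell)$ in $\mathbb R^m$, of length $|a|=\ell\ge1$. A *path* for $a$ is a sequence $\xi_0,\dots,\xi_\ell$ in $X$ with
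$$
\xi_j-f(\xi_{j-1})\in W,\qquad a_j-h(\xi_j)\in V,\qquad 1\le j\le\ell. \tag{2}
$$
It is *strict* if these vectors lie in $\operatorname{int}W$ and $\operatorname{int}V$. For an *$\eta$-path* they need only lie within distance $\eta$ of $W$ and $V$.

**Definition 1 (Filtering maps).** For $S\subseteq X$, let $F_a(S)$ be the set of endpoints of paths for $a$ that start in $S$. Define $F_a^\circ(S)$ in the same way with strict paths.

The exact SMF with initial condition $S_0$ is $S_k=F_{y_{1:k}}(S_0)$, that is,
$$
S_k=\Gamma(S_{k-1})\cap\{x:y_k-h(x)\in V\}.
$$
Both maps preserve inclusion, and $F_a^\circ(S)$ is open.

### 2.2 Problem Description

Put
$$
\underline S_k=F_{y_{1:k}}(\{x_0\}),\qquad \overline S_k=F_{y_{1:k}}(X),\qquad g_k=d_{\mathrm H}(\underline S_k,\overline S_k).
$$
Every initial condition containing $x_0$ gives an estimate between $\underline S_k$ and $\overline S_k$. Hence $g_k$ bounds the gap between any two such estimates.

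**Definition 2 (Exponential stability).** The SMF is *exponentially stable* if $\mathbb E_x g_k\le K\rho^k$ for some $\rho<1$, all $x\in X$ and all $k$.

This implies almost sure exponential convergence, since $\mathbb E_x\sum_k g_k/\rho_1^k<\infty$ for $\rho_1\in(\rho,1)$.

**Problem 1.** What makes the nonlinear SMF exponentially stable?

**Problem 2.** Which sensors have that property, and is it necessary?

**Problem 3.** Can a filter of fixed cost stay close to the exact one forever, even from a false initial condition?

## 3 Splitting Pairs

On the same data, a larger initial set always gives a larger estimate. On different data the order can be reversed.

**Definition 3 (Splitting pair).** Words $(a,b)$ form a *splitting pair* if, for some $\xi\in M$,
$$
\emptyset\ne F_a(M)\subseteq F_b^\circ(\{\xi\}). \tag{3}
$$
The pair is *narrow* if, in addition, some point $z^+$ satisfies $z^+-f(z)\in\operatorname{int}W$ for all $z\in F_a(M)$.

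For example, let $h$ be the distance to a beacon $z\in f(M)\oplus\operatorname{int}W$. The reading $\min V$ leaves only the state $z$. The reading $0$ admits a strict path to $z$ from a point of $M$. These two readings form a narrow pair.

A particular word has probability zero, so we need (3) to survive perturbations.

**Lemma 1 (Robustness).** Let $S\subseteq X$ be compact and let $O$ be open.

(i) If $F_a(S)\subseteq O$, then for some $\eta>0$ every $\eta$-path for $a$ that starts within $\eta$ of $S$ ends in $O$.

(ii) If $Z\subseteq F_b^\circ(S)$ is compact, this inclusion survives small changes of $b$, of $S$ in $d_{\mathrm H}$, and of $h$ in the uniform norm on $X$.

(iii) If $\emptyset\ne F_a(S)\subseteq O$, an arbitrarily small change of $a$ keeps this inclusion and makes $F_a^\circ(S)$ nonempty.

*Proof:* (i) Otherwise a sequence of counterexamples with $\eta\to0$ has a limit point, which is a path from $S$ ending outside $O$.

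(ii) Take a strict path to $z\in Z$ and keep its intermediate states. It remains strict under small changes of its two ends, of $b$ and of $h$. Finitely many of the resulting neighborhoods cover $Z$.

(iii) Take a path for $a$, multiply its noises by $t<1$, and run (1) from the same start. This gives a strict path for a word that tends to $a$ as $t\uparrow1$. Apply (i). □

Given a splitting pair, we may therefore assume $F_a^\circ(M)\ne\emptyset$ and fix a compact set $Z$ with
$$
F_a(M)\subseteq\operatorname{int}Z,\qquad Z\subseteq F_b^\circ(\{\xi\}). \tag{4}
$$
For a narrow pair we also arrange that $z^+-f(z)\in\operatorname{int}W$ for all $z\in Z$. Lemma 1(i) and (ii) preserve (4) and the nonemptiness of $F_a^\circ(M)$ when $h$ changes slightly. This proves the following.

**Proposition 2 (Openness).** The sensors with a splitting pair form an open set in the uniform norm on $X$. So do the sensors with a narrow pair.

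## 4 Stability Analysis of the Exact Nonlinear Filter

### 4.1 The Stability Criterion

**Theorem 1 (Stability criterion).** Under Assumptions 1 and 2, suppose that a splitting pair exists. Then there is $\gamma\in(0,1)$ such that, for all $x\in X$, all $k$ and all closed sets $B$,
$$
\mathbb P_x\big(\overline S_k\cap B\ne\emptyset,\ \underline S_k\cap B=\emptyset\big)\le K\gamma^k. \tag{5}
$$
Moreover, the SMF is exponentially stable, with $\rho=\gamma^{1/(n+1)}$.

*Proof:* See Appendix B. □

**Remark 1.** The constants in (5) do not depend on $B$. If $B$ is an unsafe region, (5) bounds the probability that two initial conditions containing $x_0$ give different safety verdicts.

The initial condition can also be discarded altogether, as in the finite-window filter of [1].

**Corollary 1 (Finite windows).** Under the hypotheses of Theorem 1, if $x_0=x\in S_0\subseteq X$, then
$$
\mathbb E_x\,d_{\mathrm H}\big(F_{y_{k-L+1:k}}(X),S_k\big)\le K\rho^L\qquad(k\ge L\ge1).
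$$

*Proof:* The set $S_k$ lies between $F_{y_{k-L+1:k}}(\{x_{k-L}\})$ and $F_{y_{k-L+1:k}}(X)$. Condition on $x_{k-L}$ and apply Theorem 1. □

### 4.2 Sensors That Guarantee Stability

**Assumption 3 (Noise shape).** The map $f$ is $C^1$, and one of the following holds.

- **(R)** $W$ is strictly convex with $C^1$ boundary, for example an ellipsoid, and $Df$ is nonsingular everywhere.
- **(B)** $W$ is an axis-parallel box, and $Df+Df^{\mathrm T}$ is positive definite on $X$.

The time-$T$ map of a complete smooth vector field satisfies the Jacobian condition in (R). On a given compact set it satisfies the one in (B) when $T$ is small.

A linear sensor $h(x)=Cx$ is *admissible* if $C\ne0$ in case (R), or if $C$ has no zero column in case (B).

**Definition 4 (Detectability).** The pair $(f,C)$ is *detectable* if, for each $w\in W$, there are numbers $\beta_j\to0$ with the following property. Any two orbits of $x\mapsto f(x)+w$ in $M$ with equal values of $Cx$ at times $1,\dots,j$ are within $\beta_j$ of each other at time $j$.

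This follows from the usual incremental form of nonlinear detectability [17].

**Theorem 2 (Stable sensors).** Under Assumptions 1–3, for any $m\ge1$, a narrow splitting pair exists, and the SMF is exponentially stable, in each of these cases:

(i) $h(x)=Cx$, with $C$ in an open set of full Lebesgue measure in $\mathbb R^{m\times n}$;

(ii) $h(x)=Cx$ is admissible and $(f,C)$ is detectable;

(iii) (R) holds, and $h$ lies in an open dense set of the $C^r$ sensors on a closed ball containing $X$, for any given finite $r\ge0$.

*Proof:* See Appendix C. □

**Remark 2.** Cases (i) and (iii) assume no observability. One scalar sensor suffices, however large $V$ is. Case (ii) is a nonlinear counterpart of Corollary 1 in [1], with convergence in place of boundedness.

### 4.3 Necessity of the Criterion

**Theorem 3 (Dichotomy).** Under Assumptions 1–3, let $h(x)=Cx$ be admissible. Suppose that $f$ is real analytic, or that $Df+Df^{\mathrm T}$ is positive definite on $X$. Then exactly one of the following holds.

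(i) A splitting pair exists, and the SMF is exponentially stable.

(ii) There is $\varepsilon>0$ such that, for every $x_0\in M$, almost surely $g_k\ge\varepsilon$ for all $k\ge1$.

*Proof:* See Appendix D. □

**Remark 3.** In this class the filter cannot forget slowly. Suppose also that some reading $y$ satisfies $y-Cx\in\operatorname{int}V$ for all $x\in X$. Arbitrarily long runs of readings near $y$ have positive probability, and they cut nothing. Assumption 2 then excludes (ii), so the filter is exponentially stable.

## 5 A Stable Filter With Fixed Cost

**Definition 5 ($\delta$-implementation).** A *$\delta$-implementation* starts from a nonempty compact set $\hat S_0\subseteq X$. At time $k$ it computes, measurably in the data, a compact set $\tilde S$ with
$$
F_{y_k}(\hat S_{k-1})\subseteq\tilde S\subseteq\big\{x\in X:\operatorname{dist}(x,\Gamma(\hat S_{k-1}))\le\delta,\ \operatorname{dist}(y_k-h(x),V)\le\delta\big\}. \tag{6}
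$$
It sets $\hat S_k=\tilde S$ if this set is nonempty. Otherwise it restarts with $\hat S_k=X$.

Suppose that $f$ and $h$ are $\Lambda$-Lipschitz on $X$, and let $\mathcal G\subset X$ be a finite $r$-net. The following grid filter, similar to the paving method of [10], satisfies (6) with $\delta=2(1+\Lambda)r$ by the triangle inequality.

**Algorithm 1 (Grid filter with restart).**

1. *Initialization:* choose a nonempty $G_0\subseteq\mathcal G$.
2. *Prediction:* list the $g\in\mathcal G$ with $\operatorname{dist}(g,\Gamma(G_{k-1}))\le(1+\Lambda)r$.
3. *Update:* let $G_k$ consist of the listed $g$ with $\operatorname{dist}(y_k-h(g),V)\le\Lambda r$.
4. *Restart:* if $G_k=\emptyset$, set $G_k=\mathcal G$.
5. *Output:* $\hat S_k=\{x\in X:\operatorname{dist}(x,G_k)\le r\}$.

**Theorem 4 (Errors do not accumulate).** Under Assumptions 1 and 2, let $f$ and $h$ be Lipschitz on $X$, and suppose that a splitting pair exists. There are $\alpha,\delta_0>0$ and $\rho<1$ with the following property. For $0<\delta\le\delta_0$, every $\delta$-implementation, and every $x\in S_0\cap\hat S_0$,
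$$
\mathbb E_x\,d_{\mathrm H}(\hat S_k,S_k)\le K(\rho^k+\delta^\alpha)\qquad\text{for all }k. \tag{7}
$$
If the pair is narrow, (7) also holds for $x\in S_0\setminus\hat S_0$, and $\mathbb P_x(x_k\notin\hat S_k)\le K\rho^k$.

*Proof:* See Appendix E. □

**Remark 4.** After a transient, Algorithm 1 keeps mean accuracy $\varepsilon$ forever with $O(\varepsilon^{-n/\alpha})$ grid points. For Lipschitz sensors covered by Theorem 2, it also recovers from any false initial condition. Deriving time-uniform accuracy from forgetting is a familiar scheme for particle filters [18]. Here it needs an additional volume estimate, because the update is discontinuous.

## 6 Examples

### 6.1 The Hénon Map

Let $f(p,q)=(1-\lambda p^2+q,\ \mu p)$ with $\mu\ne0$, let $h(p,q)=p$, and let $W$ be an ellipse. Then $\det Df=-\mu$. Under a known input, two consecutive values of $p$ determine the later state, so the pair is detectable. By Theorem 2(ii), the SMF is exponentially stable on every region satisfying Assumption 2. This includes every connected minimal invariant set, at any level of measurement noise.

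### 6.2 An Exceptional Sensor

Identify $\mathbb R^2$ with $\mathbb C$. Let $f$ be a diffeomorphism with $f(re^{i\theta})=\frac{1+r}{2}e^{i\theta}$ on $X=\{0.98\le|x|\le1.02\}$. Let $W$ and $V$ be discs of radius $0.01$, and let $h(x)=x^2$. The set $X$ is connected. It is also minimal, since the noise can steer first the angle and then the radius.

Every state in $X$ compatible with $y_k$ lies within $0.03$ of $x_k$ or of $-x_k$, and no path can jump between the two. Thus $\underline S_k$ stays near $x_k$, while $-x_k\in\overline S_k$ by symmetry. Hence $g_k\ge1.9$, and Theorem 2(iii) cannot cover all sensors. The obstruction is of the type found in [6].

### 6.3 Robust Failure With Box-Shaped Noise

Let $\kappa=10^{-3}$. Let $A(p)$ be smooth and nondecreasing, with $A=1/2$ for $p\le-0.9$ and $A=10$ for $p\ge-0.8$. Take uniform noises and
$$
f(p,r)=\Big(\kappa p,\ \frac{A(p)\,r}{1+|r|}\Big),\qquad W=[-1,1]\times[0,1],\qquad V=[-\kappa,\kappa].
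$$
Let $X=\{|p|\le(1-\kappa)^{-1},\ 0\le r\le11\}$. The Jacobian of $f$ is nonsingular everywhere. Consider the scalar sensors that satisfy
$$
0.98<\partial_ph<1.02,\qquad|\partial_rh+\kappa p|<\kappa/10\quad\text{on }X. \tag{8}
$$
They form a $C^1$-open set containing $h=p(1-\kappa r)$.

**Proposition 3.** This plant satisfies Assumption 2. Yet $\liminf_k\mathbb E_xg_k\ge1$ for every sensor in (8) and every $x=(p,r)\in X$ with $r>0$.

*Proof:* See Appendix F. □

Without measurements this filter forgets its initial condition, and with any of these sensors it does not. In particular, the noise set in Theorem 2(iii) cannot simply be replaced by a box.

## 7 Conclusion

For plants with a common limit of reachable sets and random noises that fill their bounds, one reversed inclusion forces the exact SMF to forget exponentially fast. Under the shape conditions of Assumption 3, almost every linear sensor provides such an inclusion. For Lipschitz systems it also prevents wrapping errors from accumulating in the mean.

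The constants come from compactness and rare noise patterns, so they may be poor. Sharp rates, unbounded plants and degenerate process noise remain open.

## Appendix A. Proof of Proposition 1

In case (i), drive two initial states with the same noises.

In case (ii), let $\Gamma_\circ(S)=f(S)\oplus\operatorname{int}W$. For each $x\in X$, the closure of $\bigcup_{k\ge1}\Gamma_\circ^k(x)$ is invariant, so it equals $X$. Fix $\xi\in X$ and put $z=f(\xi)$. Every point near $\xi$ has $z$ in its image under $\Gamma_\circ$. Hence $J(x)=\{k\ge1:z\in\Gamma_\circ^k(x)\}$ is nonempty for all $x$.

Let $d=\gcd J(z)$. The sets $U_i=\{x:J(x)\cap(i+d\mathbb Z)\ne\emptyset\}$, for $i$ modulo $d$, are relatively open and cover $X$. A point of $\Gamma_\circ^j(z)$ belongs to $U_{-j}$ only. Such points exist for each $j$, and together they are dense. The $U_i$ are therefore nonempty and disjoint, and connectedness gives $d=1$.

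Since $J(z)$ is closed under addition, it contains all large integers, and so does each $J(x)$. For fixed $L$ and large $k$, we get $\Gamma^k(x)\supseteq\bigcup_{j\le L}\Gamma^j(z)$. These unions converge to $X$. □

## Appendix B. Proof of Theorem 1

**Lemma 2 (Uniform access).** If an open set $O$ meets $M$, then $\inf_{x\in X}\mathbb P_x(x_\ell\in O)>0$ for every large $\ell$.

*Proof:* Fix $\xi\in M$ and $z=f(\xi)$. The open set $U=\{x:z-f(x)\in\operatorname{int}W\}$ contains $\xi$. By Assumption 2, each $x\in X$ can reach $U$, and the same noises work for nearby states. By compactness, there is $k_0$ such that every state can reach $z$ in at most $k_0$ steps.

Also, $\Gamma^j(z)$ meets $O$ for all $j\ge j_0$, for some $j_0$. Thus $\Gamma^\ell(x)$ meets $O$ for all $x$ and all $\ell\ge k_0+j_0$. By Assumption 1, $\mathbb P_x(x_\ell\in O)>0$. This function of $x$ is lower semicontinuous by Fatou's lemma, so its infimum is positive. □

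*Step 1: Two events with a common terminal law.* Fix $Z$ as in (4). Take a strict path for $a$ from some $\zeta\in M$ to some $z$. By (4), there is also a strict path for $b$ from $\xi$ to $z$. By Lemma 1, choose $\eta>0$ such that

- every $2\eta$-path for $a$ that starts within $2\eta$ of $M$ ends in $Z$;
- $Z\subseteq F_{b'}(\{\xi'\})$ whenever $\xi'\in X$ and the entries of $b'$ are within $\eta$ of $\xi$ and of the entries of $b$.

Let $D\subseteq Z$ be a small ball about $z$, and let $\nu$ be the uniform distribution on $D$. Take $N$ so large that $\Gamma^{N-|a|}(X)$ lies within $\eta$ of $M$. Define two events on the first $N$ steps.

- $E_a$: $x_N\in D$, and the last $|a|$ readings are within $\eta$ of $a$.
- $E_b$: $x_N\in D$, the state $x_{N-|b|}$ is within $\eta$ of $\xi$, and the last $|b|$ readings are within $\eta$ of $b$.

For every $S$ with $x_0\in S\subseteq X$,
$$
F_{y_{1:N}}(S)\subseteq Z\ \text{ on }E_a,\qquad F_{y_{1:N}}(S)\supseteq Z\ \text{ on }E_b. \tag{9}
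$$
The second inclusion uses the fact that the estimate contains $x_{N-|b|}$ at time $N-|b|$.

Let $p_w$ and $p_v$ be the noise densities. Given a starting state, the following states and readings have joint density
$$
\prod_j p_w\big(x_j-f(x_{j-1})\big)\,p_v\big(y_j-h(x_j)\big).
$$
It is bounded below near each of the two strict paths and its word, uniformly for starting states near $\zeta$ and $\xi$, respectively. Apply Lemma 2 to these two neighborhoods, enlarging $N$ if needed, and integrate out all variables except $x_N$. For small $D$, this gives $q\in(0,1)$ with
$$
\mathbb P_x(E_a,\ x_N\in\cdot\,)\ge q\nu,\qquad\mathbb P_x(E_b,\ x_N\in\cdot\,)\ge q\nu\qquad(x\in X). \tag{10}
$$

*Step 2: Contraction of monotone functions.* Consider bounded Borel functions $\phi(x,S)$, defined for compact $S$ with $x\in S\subseteq X$, that are nondecreasing in $S$. Put
$$
\mathcal P_k\phi(x,S)=\mathbb E_x\,\phi\big(x_k,F_{y_{1:k}}(S)\big).
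$$
The filtering map is upper semicontinuous by Lemma 1(i), and hence Borel. The operators $\mathcal P_k$ form a semigroup. They preserve monotonicity, because the law of the states and readings does not depend on $S$.

Let $\bar\phi=\int\phi(z',Z)\,\nu(dz')$. By (9) and (10),
$$
\sup\phi-\mathcal P_N\phi(x,S)\ge\mathbb E_x\big[(\sup\phi-\phi(x_N,Z))\mathbf 1_{E_a}\big]\ge q(\sup\phi-\bar\phi),
$$
$$
\mathcal P_N\phi(x,S)-\inf\phi\ge\mathbb E_x\big[(\phi(x_N,Z)-\inf\phi)\mathbf 1_{E_b}\big]\ge q(\bar\phi-\inf\phi).
$$
Both bounds hold for all $(x,S)$. Therefore
$$
\sup\mathcal P_N\phi-\inf\mathcal P_N\phi\le(1-q)(\sup\phi-\inf\phi).
$$

*Step 3: Return to the same data.* Take $\phi(x,S)=\mathbf 1\{S\cap B\ne\emptyset\}$. Since $\underline S_k\subseteq\overline S_k$, the probability in (5) equals
$$
\mathcal P_k\phi(x,X)-\mathcal P_k\phi(x,\{x\})\le(1-q)^{\lfloor k/N\rfloor}.
$$
This proves (5) with $\gamma=(1-q)^{1/N}$.

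For $\varepsilon\le1$, cover $X$ by $K\varepsilon^{-n}$ closed cells of diameter at most $\varepsilon$. If $g_k>\varepsilon$, some cell meets $\overline S_k$ but not $\underline S_k$. Hence $\mathbb E_xg_k\le\varepsilon+K\varepsilon^{-n}\gamma^k$. Take $\varepsilon=\gamma^{k/(n+1)}$. □

## Appendix C. Proof of Theorem 2

Let $\mathcal N(w)$ be the outer normal cone of $W$ at $w$. It is $\{0\}$ at interior points. A *trajectory* is a sequence $\xi_0,\dots,\xi_\ell$ with $u_j:=\xi_j-f(\xi_{j-1})\in W$. It has a *kink* at $j\in\{1,\dots,\ell-1\}$ if no nonzero $p\in\mathcal N(u_{j+1})$ satisfies $Df(\xi_j)^{\mathrm T}p\in\mathcal N(u_j)$.

The next lemma is a form of the discrete maximum principle. The same transport of normals underlies the boundary map of [19].

**Lemma 3 (Kinks give strict paths).** Under Assumption 3, if a trajectory in $X$ has a kink, then $\xi_\ell\in F_b^\circ(\{\xi_0\})$ for $b=(h(\xi_1),\dots,h(\xi_\ell))$.

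*Proof:* Let $\mathcal T(w)=\bigcup_{t>0}t(\operatorname{int}W-w)$. This is an open convex cone with polar $\mathcal N(w)$. At a kink, the cones $\mathcal T(u_j)$ and $-Df(\xi_j)^{-1}\mathcal T(u_{j+1})$ intersect. Indeed, a nonzero vector $s$ separating them would satisfy $s\in\mathcal N(u_j)$ and $Df(\xi_j)^{-\mathrm T}s\in\mathcal N(u_{j+1})$.

Move $\xi_j$ slightly in a direction from the intersection. This makes $u_j$ and $u_{j+1}$ interior and changes no other noise. Since $Df$ is nonsingular, any index adjacent to an interior noise is a kink. Repeating the move outward makes all noises interior, with both ends fixed. The moves can be arbitrarily small and $0\in\operatorname{int}V$, so the result is a strict path for $b$. □

Let $C$ be admissible. Its row space contains a vector $c^{\mathrm T}$ that is nonzero in case (R), and has no zero entry in case (B). An invertible change of output coordinates makes $c^{\mathrm T}$ the first row without changing the filter.

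The function $c^{\mathrm T}w$ has a unique maximizer $w^+$ and a unique minimizer $w^-$ on $W$. Put $T_\pm(x)=f(x)+w^\pm$. For a sign sequence $\sigma$, a *$\sigma$-trajectory* satisfies $\xi_j=T_{\sigma_j}(\xi_{j-1})$.

**Lemma 4 (Tight readings).** For every nonempty compact $S\subseteq X$ and sign $s$, there is a reading $y$ such that $F_y(S)$ is the set of lexicographic maximizers of $sCx$ on $\Gamma(S)$. This set is nonempty, lies in $T_s(S)$, and has $Cx$ constant on it.

*Proof:* For $s=+$, let $y$ be the sum of the lexicographic maxima of $Cf(S)$, $CW$ and $V$. The lexicographic order is total and translation invariant. Thus $y=Cf(x)+Cw+v$ holds exactly when all three terms are maximal, which forces $w=w^+$. For $s=-$, use minima. □

In case (R), $\mathcal N(w^\pm)$ is the ray through $\pm c$. A $\sigma$-trajectory therefore has no kink at $j$ exactly when
$$
Df(\xi_j)^{\mathrm T}c=\mu_jc\quad\text{with}\quad\operatorname{sign}\mu_j=\sigma_j\sigma_{j+1}. \tag{11}
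$$
In case (B), $\mathcal N(w^\pm)$ are opposite orthants. In both cases, $p\in\mathcal N(w^-)$ and $Df^{\mathrm T}p\in\mathcal N(w^+)$ imply $p^{\mathrm T}Df^{\mathrm T}p\le0$. We obtain the following fact.

(★) From any state in $X$, the $(+,+)$-trajectory or the $(+,-)$-trajectory has a kink. If $Df+Df^{\mathrm T}$ is positive definite on $X$, the $(+,-)$-trajectory always has one.

*Cases (i) and (ii).* Let $Z_j$ be obtained from $M$ by $j$ tight readings of sign $+$. In case (ii), $\operatorname{diam}Z_j\le\beta_j\to0$.

For case (i), the support function of $M$ is convex, hence differentiable almost everywhere. So for almost every $C$, the first row has no zero entry and has a unique maximizer on $M=\Gamma(M)$. Every $Z_j$ with $j\ge1$ is then a singleton.

In either case, a subsequence of $(Z_j)$ converges to a singleton $\{\xi\}\subseteq M$. By (★) and Lemma 3, there are a sign $s$ and a word $b$ such that $T_sT_+(\xi)$ lies in the open set $F_b^\circ(\{\xi\})$. Two more tight readings turn $Z_j$ into a nonempty subset of $T_sT_+(Z_j)$. For large $j$ in the subsequence, this subset lies in $F_b^\circ(\{\xi\})$, which is (3).

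Its diameter can be made arbitrarily small, so the pair is narrow. Proposition 2 gives openness in case (i).

*Case (iii).* By Proposition 2, only density remains. Let $\xi_1$ maximize the first component $h^1$ on $M$. Subtract a small multiple of $\|x-\xi_1\|^2$ from $h^1$ to make this maximizer unique. Choose $\xi_0\in M$ with $\xi_1\in\Gamma(\xi_0)$.

At most one $\xi_2\in\Gamma(\xi_1)$ gives a trajectory without a kink. Indeed, $\mathcal N(u_1)$ is at most a ray. This determines the direction of $p$, and strict convexity then determines $u_2$.

We can therefore choose a maximizer or minimizer $\xi_2$ of $h^1$ on $\Gamma(\xi_1)$ that gives a kink. If $\xi_2=\xi_1$, it is already the unique maximizer there. Otherwise, add or subtract a small smooth bump that peaks only at $\xi_2$ and vanishes near $\xi_1$. This makes $\xi_2$ the unique extremizer of its kind on $\Gamma(\xi_1)$, and keeps $\xi_1$ the unique maximizer on $M$.

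Let $v^+$ and $v^-$ maximize and minimize the first coordinate on $V$. With the sign matching $\xi_2$, the word $a=(h(\xi_1)+v^+,\ h(\xi_2)+v^\pm)$ satisfies $F_a(M)=\{\xi_2\}$. Lemma 3 now gives a narrow pair.

In all three cases, Theorem 1 completes the proof. □

## Appendix D. Proof of Theorem 3

*Step 1: One sign sequence forces a kink from every state.* If $Df+Df^{\mathrm T}$ is positive definite, use (★). Otherwise (R) holds and $f$ is analytic. We then use a descending-chain argument, as in the construction of universal inputs [20].

Fix a closed ball $\mathbb B\supseteq X$. The ring of germs of real-analytic functions along $\mathbb B$ is Noetherian [21]. Hence common zero sets in $\mathbb B$ of such functions satisfy the descending chain condition. Each is a compact semianalytic set and so has finitely many connected components [22].

Let $E_\sigma$ be the set of points of $\mathbb B$ whose $\sigma$-trajectory has no kink. Suppose that all these sets are nonempty. Let $Y_\sigma$ be the smallest zero set containing $E_\sigma$, and choose $\sigma$ for which $Y=Y_\sigma$ is minimal. For every extension $\sigma\tau$ we have $E_{\sigma\tau}\subseteq E_\sigma$, and hence $Y_{\sigma\tau}=Y$.

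Along the $\sigma\tau$-trajectory, the conditions $Df(\xi_j)^{\mathrm T}c\in\mathbb Rc$ from (11) are analytic equations in $\xi_0$. They hold on $E_{\sigma\tau}$, and therefore on $Y$. The factors $\mu_j$ are continuous and nonzero on $Y$, so their signs are constant on each component. By (11), $E_{\sigma\tau}$ is a nonempty union of components of $Y$.

Also by (11), the $2^L$ sets $E_{\sigma\tau}$ with $\tau$ of length $L$ are pairwise disjoint. This is impossible for large $L$. Hence some $E_\sigma$ is empty.

*Step 2: Every compact set splits against itself.* Let $S\subseteq M$ be nonempty and compact. Let $a$ consist of the tight readings with the signs found in Step 1. Every point of $F_a(S)$ ends a $\sigma$-trajectory from $S$, and all these trajectories have the same noiseless output word $b$. By Lemma 3,
$$
\emptyset\ne F_a(S)\subseteq F_b^\circ(S). \tag{12}
$$

*Step 3: Strict paths are almost surely dense.* Fix $x\in X$, $k\ge1$ and an open ball $B$, and put $Q=V^k$. Let $H$ be the closure of the set of noiseless output words of $k$-step trajectories from $x$ that use interior noises and end in $B$.

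The set $F_d^\circ(\{x\})$ meets $B$ exactly when $d\in H\oplus\operatorname{int}Q$. If $F_d(\{x\})$ meets $B$, scaling the process noises shows that $d\in H\oplus Q$.

Each point of $(H\oplus Q)\setminus(H\oplus\operatorname{int}Q)$ lies in a translate of $Q$ whose interior misses this difference. The difference thus has no Lebesgue density point and is null. The readings have a joint density. Taking a countable base of balls shows that $F^\circ_{y_{1:k}}(\{x\})$ is almost surely dense in $F_{y_{1:k}}(\{x\})$.

*Step 4: Conclusion.* Suppose that (ii) fails. Then for each $i$ there are $x^i\in M$ and $k_i$ with $\mathbb P_{x^i}(g_{k_i}<1/i)>0$. By Step 3, there are words $d_i$ with
$$
d_{\mathrm H}\big(F^\circ_{d_i}(\{x^i\}),F_{d_i}(M)\big)<1/i.
$$
Along a subsequence, both sets converge to a nonempty compact set $S\subseteq M$.

Take $a$ and $b$ from (12). By Lemma 1(iii), assume that $F_a^\circ(S)\ne\emptyset$. Choose a compact neighborhood $Z$ of $F_a(S)$ inside $F_b^\circ(S)$. For large $i$ in the subsequence, Lemma 1 gives
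$$
\emptyset\ne F_a(F_{d_i}(M))\subseteq Z\subseteq F_b^\circ\big(F_{d_i}^\circ(\{x^i\})\big).
$$
The concatenated words $(d_ia,d_ib)$ form a splitting pair, and Theorem 1 gives (i). Clearly (i) excludes (ii). □

## Appendix E. Proof of Theorem 4

We need a version of Kneser's inequality for parallel sets [23].

**Lemma 5.** Let $H\subset\mathbb R^d$ be finite, and let $Q$ be a convex body with $0\in\operatorname{int}Q$. For $t\ge1$,
$$
\operatorname{vol}(H\oplus tQ)\le t^d\operatorname{vol}(H\oplus Q).
$$

*Proof:* Order $H$, and let $\|\cdot\|_Q$ be the gauge of $Q$. Assign each $y$ to the first $e\in H$ that minimizes $\|y-e\|_Q$. For $y_s=e+s(y-e)$ with $0<s\le1$, and for $e'\in H$,
$$
\|y_s-e'\|_Q\ge\|y-e'\|_Q-(1-s)\|y-e\|_Q\ge\|y_s-e\|_Q.
$$
The last inequality is strict if $e'$ precedes $e$. Thus the cell of $e$ is star-shaped about $e$. Contraction by $1/t$ about $e$ maps its part of $H\oplus tQ$ into its part of $H\oplus Q$. Sum over the cells. □

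Replace each process noise of a $\delta$-path $(\xi_j)$ by a nearest point of $W$, and keep the start. This gives a trajectory $(\xi_j')$ in $X$ with
$$
\|\xi_j-\xi_j'\|\le(1+\Lambda)^j\delta. \tag{13}
$$

*Step 1: Capture of the true state.* Let $\tau$ be the first time with $x_\tau\in\hat S_\tau$. From then on the estimate contains the state, and no restart occurs. If $x_0\in\hat S_0$, then $\tau=0$.

Otherwise the pair is narrow. Use the notation of Appendix B, and choose $\delta_0<1$ with $(1+\Lambda)^N\delta_0\le\eta$. On $E_a$, either a restart has captured the state by time $N$, or every point of $\hat S_N$ ends a $\delta$-path. In the latter case, (13) and the choice of $\eta$ give $\emptyset\ne\hat S_N\subseteq Z$. Also $x_N\in Z$.

There is a closed ball $D'$ about $z^+$ such that $z''-f(z')\in\operatorname{int}W$ for all $z''\in D'$ and $z'\in Z$. With conditional probability bounded below, $x_{N+1}\in D'$, and then $x_{N+1}\in\hat S_{N+1}$ by (6). Repeating this on consecutive blocks shows that $\tau$ has an exponential tail, uniformly in the initial data.

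*Step 2: Error over a window.* For $1\le L\le k/2$, let $y=y_{k-L+1:k}$, $T=F_y(\{x_{k-L}\})$ and $Y=F_y(X)$. Then $T\subseteq S_k\subseteq Y$. On the event $\{\tau\le k-L\}$, we have $T\subseteq\hat S_k$, and every point of $\hat S_k$ ends a $\delta$-path for $y$.

Let $(1+\Lambda)^L\delta\le\varepsilon\le1$, and use the cells of Appendix B. Suppose that $\tau\le k-L$ and $d_{\mathrm H}(\hat S_k,T)>2\varepsilon$. Then some cell $B$ meets $\hat S_k$, while its closed $\varepsilon$-neighborhood $B'$ misses $T$. By (5), the probability that $B'$ meets $Y$ and misses $T$ is at most $K\gamma^L$.

It remains to treat the case where $B'$ misses $Y$. Put $Q=V^L$. Let $H$ be the set of noiseless output words of $L$-step trajectories from $X$ that end in $B'$. Then $y\notin H\oplus Q$. On the other hand, (13) gives $y\in H\oplus(1+R_0^L\delta)Q$ for a constant $R_0$. For a sufficiently fine deterministic finite subset $H_0\subseteq H$, it follows that
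$$
y\in\big(H_0\oplus(1+2R_0^L\delta)Q\big)\setminus(H_0\oplus Q).
$$
The density of $y$ is at most $\|p_v\|_\infty^L$. By Lemma 5, this event has probability at most
$$
\min\Big\{1,\ \|p_v\|_\infty^L\operatorname{vol}(h(X)\oplus V)^L\big[(1+2R_0^L\delta)^{mL}-1\big]\Big\}\le R^L\delta
$$
for a constant $R\ge1+\Lambda$. Summing over the cells gives
$$
\mathbb P_x\big(\tau\le k-L,\ d_{\mathrm H}(\hat S_k,T)>2\varepsilon\big)\le K\varepsilon^{-n}(\gamma^L+R^L\delta).
$$

*Step 3: Choice of the window.* Take
$$
L=\min\Big\{\lfloor k/2\rfloor,\ \Big\lfloor\frac{\log(1/\delta)}{\log(R/\gamma)}\Big\rfloor\Big\},\qquad\varepsilon=\gamma^{L/(n+1)}.
$$
Then $R^L\delta\le\gamma^L\le\varepsilon$. Step 2, together with Theorem 1 applied to $d_{\mathrm H}(T,Y)$, gives
$$
\mathbb E_x\,d_{\mathrm H}(\hat S_k,S_k)\le K\gamma^{L/(n+1)}+K\,\mathbb P_x(\tau>k/2).
$$
For $L=0$ this bound is trivial. It yields (7) with $\alpha=\log(1/\gamma)/\big((n+1)\log(R/\gamma)\big)$. The last assertion of the theorem follows from Step 1. □

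## Appendix F. Proof of Proposition 3

Write $w=(w^1,w^2)$.

*Assumption 2 holds.* The set $X$ is invariant. Fix $x\in X$ and a trajectory $(p_j,r_j)_{j\le k}$ in $X$. We construct two noise sequences starting from $x$.

The first copies the given values of $w^1$ and uses $w^2=1$. On $r\ge1$, the map $r\mapsto A(p)r/(1+r)+1$ is increasing and contracts $\log r$ by a factor of at most $1/2$. The first coordinates differ by $O(\kappa^j)$. Comparison with the given trajectory, with its $w^2$ raised to $1$, shows that the final second coordinate is at least $r_k-O(2^{-k})$.

The second uses $w^2=0$. It takes $w^1=-1$, except that it copies the given $w^1$ in the last $\ell=\lfloor\sqrt k\rfloor$ steps. Its final second coordinate is $O(2^{-(k-\ell)}10^\ell)$.

Interpolate linearly between the two noise sequences. The final first coordinate stays within $O(\kappa^\ell)$ of $p_k$. By continuity, the second comes within $o(1)$ of $r_k$. These errors are uniform over the given trajectory, which proves Assumption 2.

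*The set $\overline S_k$ always meets $\{r=0\}$.* Now let $(p_k,r_k)$ be the true state. We construct a trajectory $(p_k',0)$ with $p_0'=p_0$ and $h(p_k',0)=h(p_k,r_k)$ for $k\ge1$. By (8), this equality implies $|p_k'-p_k|\le2\kappa r_k$.

Suppose that $p'_{k-1}$ has been chosen. Put $e=\kappa p_{k-1}+1$ and $e'=\kappa p_{k-1}'+1$. Since $r_k\ge r_{k-1}/24$, we have $|e-e'|\le48\kappa^2r_k$. By (8),
$$
h(p_k,r_k)\le h(e,r_k)\le h(e,0)-0.8\kappa r_k\le h(e',0).
$$
In the same way, $h(p_k,r_k)\ge h(e'-2,0)$. The intermediate value theorem supplies $p_k'\in[e'-2,e']$.

*The set $\underline S_k$ stays away from $\{r=0\}$.* By (8), every state in $\underline S_k$ has $|p-p_k|<0.02$. Put $A_k=10$ if $p_k>-0.78$, and $A_k=1/2$ otherwise. The smallest second coordinate $m_k$ in $\underline S_k$ satisfies $m_{k+1}\ge A_km_k/(1+m_k)$. Hence $1/m_k\le u_k$, where
$$
u_0=1/r_0,\qquad u_{k+1}=(1+u_k)/A_k.
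$$
For $k\ge1$, the conditional probability of $p_k\le-0.78$, given the earlier states, is below $0.12$. Those states determine $u_k$, so $\mathbb E_xu_{k+1}\le(1+\mathbb E_xu_k)/2$. Thus $\limsup_k\mathbb E_xu_k\le1$. Since $g_k\ge m_k\ge1/u_k$, Jensen's inequality gives $\liminf_k\mathbb E_xg_k\ge1$. □

## References

[1] Y. Cong, X. Wang, X. Zhou. Stability of linear set-membership filters with respect to initial conditions: an observation-information perspective. arXiv:2203.13966.

[2] H. S. Witsenhausen. Sets of possible states of linear systems given perturbed observations. *IEEE Trans. Automat. Control* 13, 1968.

[3] Y. Cong, X. Wang, X. Zhou. Rethinking the mathematical framework and optimality of set-membership filtering. arXiv:2004.04524.

[4] R. van Handel. The stability of conditional Markov processes and Markov chains in random environments. *Ann. Probab.* 37, 2009.

[5] R. Atar, O. Zeitouni. Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.* 33, 1997.

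[6] T. Kaijser. A limit theorem for partially observed Markov chains. *Ann. Probab.* 3, 1975.

[7] Y. Li, Y. Cong, S. Wang, M. Guay, J. Dong. Asymptotic boundedness of distributed set-membership filtering. arXiv:2509.14106.

[8] Y. Li, J. Yu, L. Conger, T. Kargin, A. Wierman. Learning the uncertainty sets for control dynamics via set membership: a non-asymptotic analysis. arXiv:2309.14648.

[9] H. Xu, Y. Li. On the sample complexity of set membership estimation for linear systems with disturbances bounded by convex sets. arXiv:2406.00574.

[10] M. Kieffer, L. Jaulin, É. Walter. Guaranteed recursive non-linear state bounding using interval analysis. *Int. J. Adapt. Control Signal Process.* 16, 2002.

[11] N. Holzinger, M. Althoff. A comparison of set-based observers for nonlinear systems. arXiv:2602.03646.

[12] S. Rohou. Contractor filters. arXiv:2610.18040.

[13] L. E. Dubins, D. A. Freedman. Invariant probabilities for certain Markov processes. *Ann. Math. Statist.* 37, 1966.

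[14] R. N. Bhattacharya, O. Lee. Asymptotics of a class of Markov processes which are not in general irreducible. *Ann. Probab.* 16, 1988.

[15] H. A. Hopenhayn, E. C. Prescott. Stochastic monotonicity and stationary distributions for dynamic economies. *Econometrica* 60, 1992.

[16] F. Flandoli, B. Gess, M. Scheutzow. Synchronization by noise for order-preserving random dynamical systems. *Ann. Probab.* 45, 2017.

[17] E. D. Sontag, Y. Wang. Output-to-state stability and detectability of nonlinear systems. *Systems Control Lett.* 29, 1997.

[18] P. Del Moral, A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* 37, 2001.

[19] K. Kourliouros, J. S. W. Lamb, M. Rasmussen, W. H. Tey, K. G. Timperi, D. Turaev. Persistence of minimal invariant sets for certain set-valued dynamical systems: a boundary map approach. Preprint, 2023.

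[20] E. D. Sontag. On the observability of polynomial systems, I: finite-time problems. *SIAM J. Control Optim.* 17, 1979.

[21] J. Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.* 4, 1967.

[22] E. Bierstone, P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

[23] M. Kneser. Über den Rand von Parallelkörpern. *Math. Nachr.* 5, 1951.
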